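# Randomization accelerates $l_1$–$l_p$ minimization: fewer matrix–vector products than any deterministic method for $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse reconstruction under impulsive noise leads to minimizing $\|Ax-b\|_p$ over an $l_1$ ball in $\mathbb R^n$. This paper asks how many products with $A$ and $A^T$ the task requires when all other computation is exact and free. Fix $1<p<2$, take the unit ball, and let $b$ and the columns of $A$ have $l_p$-norm at most one. We give a randomized smoothing method that always returns a primal–dual pair with gap at most $\varepsilon$, using
$$O\big(\varepsilon^{-p^2/(p^2+2p-2)}\ln^{5/2}(n/\varepsilon)\big)$$
products in expectation. Every deterministic method needs $\Omega(\varepsilon^{-p/(2p-1)})$ products in the worst case, already in dimension $O(\varepsilon^{-2})$. Randomization therefore saves a power of $1/\varepsilon$ for every $p$ strictly between 1 and 2. For $p=3/2$ the two exponents are $9/13$ and $3/4$. No randomized method has a worst-case exponent below $2/3$; the exact randomized exponent remains open.

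*Keywords:* $l_1$-norm minimization; $l_p$-norm; smoothing approximation; matrix–vector complexity; stable distributions

## 1. Introduction

Compressed sensing recovers a sparse signal $x\in\mathbb R^n$ from measurements $b=Ax+e\in\mathbb R^m$ (Candès, Romberg, & Tao, 2006). When the noise $e$ is impulsive, the residual is often measured in an $l_p$-norm with $p<2$ (Wen et al., 2017):
$$\min\ \|x\|_1\quad s.t.\quad \|Ax-b\|_p\le\sigma. \tag{1}$$
Zhao, He, Huang, Huang, and Li (2020) designed a smoothing neural network for (1). Among the questions they left open are the computational efficiency of such networks and how the approximation should depend on $p$.

The time variable of a differential equation can be rescaled, so efficiency needs another unit. These networks, like first-order algorithms, use the sensing matrix through products with $A$ and $A^T$. We count those products. Bisection on $\|x\|_1$ reduces (1) to
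$$f^*=\min_{x\in X}f(x),\qquad f(x)=\|Ax-b\|_p=\max_{y\in Y}\,y^T(Ax-b), \tag{2}$$
where $X$ lies in the unit $l_1$ ball, $Y$ is the unit $l_q$ ball, and $1/p+1/q=1$.

Smoothing (Nesterov, 2005), followed by an optimal method for Hölder gradients (Nemirovskii & Nesterov, 1985), solves the normalized problem (2) with $\tilde O(\varepsilon^{-2p/(3p-2)})$ products for $1<p\le2$. For $p=1$, Sherman (2017) obtained $\tilde O(\varepsilon^{-1})$, using also the matrix of absolute values of $A$. Karmarkar, O'Carroll, and Sidford (2025, 2026) reached $\tilde O(\varepsilon^{-2/3})$ for the matrix games corresponding to $p=2$ and $p=\infty$. This matches the deterministic lower bound of Kornowski and Shamir (2026), who raised the question of randomized algorithms. Wu and Fang (2026) proved randomized lower bounds for those two games.

We show that in the range $1<p<2$ relevant to impulsive noise, randomized and deterministic methods have different exponents. Under the normalization in Assumption 1, the contributions are the following.

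1. A zero-error randomized method solves (2) with $\tilde O(\varepsilon^{-p^2/(p^2+2p-2)})$ expected products (Theorem 2). It also gives an approximate solution of (1) (Corollary 1).
2. Deterministic methods need $\Omega(\varepsilon^{-p/(2p-1)})$ products in the worst case (Theorem 3). This covers every deterministic discretization of a network that uses $A$ only through products. We know of no earlier polynomial separation for bilinear games in this model.
3. Randomized methods need $\Omega(\varepsilon^{-2/3})$ products in the worst case (Theorem 4). Hence our exponent is within $0.026$ of optimal for $3/2\le p<2$.

The first item is the main result; the two lower bounds adapt known arguments. The idea is to use a random sketch of $A$ that is too large to compute. With about $K$ products we learn only the large entries of a sketch that has $K^{2/p}$ rows. The sketch then supplies redundant constraints, which keep the iterates away from directions in which $A$ is large.

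Several ingredients come from earlier work. Stable embeddings and sketches are due to Johnson and Schechtman (1982) and Indyk (2006), and Meng and Mahoney (2013) used them to precondition $l_p$ regression. Our iteration is a level method (Lemaréchal, Nemirovskii, & Nesterov, 1995) with an extragradient step (Nemirovski, 2004). The principle that each step either makes progress or improves a model of the matrix is from Karmarkar et al. (2025). Coordinatewise parameters driven by the movement of the iterates appear in Ene, Nguyen, and Vladu (2021).

Section 2 introduces the smoothing functions, and Section 3 constructs the random approximation. Section 4 presents and analyzes the method. Section 5 contains the lower bounds, and Section 6 concludes.

**Notations.** Throughout, $1<p<2$ is fixed, $q=p/(p-1)$ and $\alpha=2/(pq)<1/2$. The constants $C,C_1,c_0$ and those in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$. The symbol $\tilde O$ also hides logarithms. The unit $l_1$ ball of $\mathbb R^n$ is $B_1^n$. For a matrix $U$, $\|U\|_{s,2}$ is the $l_s$-norm of the vector of Euclidean norms of its rows. For a differentiable convex function $\phi$, put $D_\phi(t',t)=\phi(t')-\phi(t)-\phi'(t)(t'-t)$.

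## 2. Smoothing approximation

**Definition 1.** A *query* to $A$ returns $(Ax,A^Ty)$ for a chosen pair $(x,y)$. Only queries are counted, and arithmetic is exact. An *$\varepsilon$-solution* of (2) is a pair $(\hat x,\hat y)\in X\times Y$ with
$$f(\hat x)-\min_{x\in X}\hat y^T(Ax-b)\le\varepsilon.$$

An $\varepsilon$-solution satisfies $f(\hat x)\le f^*+\varepsilon$. Whether a pair is an $\varepsilon$-solution can be checked with one query.

**Assumption 1.** We have $n\ge3$. The set $X\subseteq B_1^n$ is known, nonempty, compact and convex. The known vector $b$ and all columns of $A$ have $l_p$-norm at most 1.

For $1<r\le2$ and $\mu\ge0$, let
$$\phi(t)=|t|^r,\qquad \psi_\mu(t)=(\mu^2+t^2/q)^{q/2}.$$
The function $\phi$ regularizes the signal. The function $\psi_\mu$ regularizes the dual variable and so smooths the residual. Each measurement will have its own value of $\mu$.

**Lemma 1.** *The following hold for real $t,t',t''$.*

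*(a) If $\omega>0$ and $|t|,|t'|\le\omega$, then $D_\phi(t',t)\ge\frac{r-1}{2}\,\omega^{r-2}(t'-t)^2$.*

*(b) If $w\ge0$ and $w_+=\max\{w,|t|\}$, then*
$$D_\phi(t',t)+r(w_+^{r-1}-w^{r-1})|t'|\ge(r-1)(w_+^r-w^r).$$

*(c) For every $\mu\ge0$,*
$$\Big(\mu^2+\frac{(t'-t'')^2}{16q}\Big)^{q/2}-\mu^q\le\frac14\big(D_{\psi_\mu}(t',t)+D_{\psi_\mu}(t'',t)\big).$$

The proof is in the Appendix. We also use two published results.

**Lemma 2.** *(a) (Ball, Carlen, & Lieb, 1994.) For all vectors $a,a'$,*
$$\Big\|\frac{a+a'}2\Big\|_p^2+(p-1)\Big\|\frac{a-a'}2\Big\|_p^2\le\frac{\|a\|_p^2+\|a'\|_p^2}{2}.$$

*(b) (CountSketch; Charikar, Chen, & Farach-Colton, 2004.) Let $k,d\ge1$ and $0<\delta\le1/2$. There is a random matrix $\Pi$ with $O(k\ln(d/\delta))$ rows with the following property. For each fixed $a\in\mathbb R^d$, an estimate $\hat a$ computed from $\Pi$ and $\Pi a$ satisfies*
$$\|\hat a-a\|_\infty\le k^{-1/2}\|a_{-k}\|_2$$
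*with probability at least $1-\delta$. Here $a_{-k}$ is $a$ with its $k$ entries of largest magnitude set to zero.*

## 3. A random approximation to the $l_1$–$l_p$ problem

The next lemma replaces the $l_p$-norm of $Au$ by the $l_1$-norm of $Gu$, where the matrix $G$ is only partly known.

**Lemma 3.** *Let Assumption 1 hold. Let $K$ be a positive integer with $\ell:=\ln(nK)\le K$, and put $d=\lceil K^{2/p}\rceil$. With $O(K\ell)$ queries one can construct random matrices $G,G_0\in\mathbb R^{d\times n}$, where $G_0$ is known explicitly and a query to $G$ costs one query to $A$. With probability at least $0.7$, both of the following hold:*
$$\big|\,\|Gu\|_1-\|Au\|_p\big|\le\lambda_0\|u\|_1\quad\text{for all }u,\qquad \lambda_0=C\ell^{1/q}K^{-\alpha}, \tag{3}$$
$$\text{every column of }\sqrt d\,(G-G_0)\text{ has Euclidean norm at most }\Lambda_0=CK^{1/2-\alpha}. \tag{4}$$

**Proof.** Let $\Xi\in\mathbb R^{d\times m}$ have independent entries with characteristic function $e^{-|t|^p}$, and let $\kappa=\mathbb E|\Xi_{11}|<\infty$. The rows of $S=\Xi A$ are independent, and each entry of $Su$ is distributed as $\|Au\|_p\,\Xi_{11}$. Thus $\mathbb E\|Su\|_1=\kappa d\|Au\|_p$.

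Stable tails satisfy $\mathbb P(|S_{ij}|>t)\le Ct^{-p}$. Integration gives
$$\mathbb E\min\{S_{ij}^2/t^2,1\}\le Ct^{-p},\qquad \mathbb E\,|S_{ij}|\mathbf 1_{\{|S_{ij}|>t\}}\le Ct^{1-p}. \tag{5}$$

Set $\theta=(d/\ell)^{1/p}$ and $\nu=(d/K)^{1/p}\le\theta$. Since $K\ge\ell\ge\ln n$, Chernoff's bound and a union bound give, with probability at least $0.9$,
$$\sum_i\min\{S_{ij}^2/\theta^2,1\}\le C_1\ell,\qquad \sum_i\min\{S_{ij}^2/\nu^2,1\}\le C_1K\qquad\text{for all }j. \tag{6}$$

Let $\bar S_{ij}=S_{ij}\mathbf 1_{\{|S_{ij}|\le\theta\}}$, and let $\epsilon_i$ be independent random signs. The symmetrization and contraction inequalities (Ledoux & Talagrand, 1991) give
$$\mathbb E\sup_{\|u\|_1\le1}\big|\|\bar Su\|_1-\mathbb E\|\bar Su\|_1\big|\le4\,\mathbb E\max_j\Big|\sum_i\epsilon_i\bar S_{ij}\Big|.$$
By (5) and the bound $\cosh t\le1+t^2$ on $[-1,1]$, we have $\mathbb E\exp(\pm\sum_i\epsilon_i\bar S_{ij}/\theta)\le e^{C\ell}$. The right side above is therefore at most $4\theta(\ln(2n)+C\ell)$. The second bound in (5) gives
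$$\mathbb E\|(S-\bar S)u\|_1\le Cd\theta^{1-p}\|u\|_1=C\theta\ell\|u\|_1.$$
By Markov's inequality, with probability at least $0.9$,
$$\big|\|\bar Su\|_1-\kappa d\|Au\|_p\big|\le C\theta\ell\|u\|_1\quad\text{for all }u. \tag{7}$$

Now draw $\Pi$ from Lemma 2(b), independently of $\Xi$, with $k=\lceil C_1K\rceil$ and $\delta=1/(10n)$. Computing $\Pi S=(\Pi\Xi)A$ takes $O(K\ell)$ queries. Under (6), each column of $S$ has at most $k$ entries exceeding $\nu$ in magnitude, and its other entries have squared sum at most $k\nu^2$. So, with conditional probability at least $0.9$, we obtain an explicit matrix $\hat S$ with $|\hat S_{ij}-S_{ij}|\le\nu$ for all $i,j$.

Let $\mathcal T_t(a)=\operatorname{sign}(a)\max\{|a|-t,0\}$ act entrywise, and define
$$G=\frac{S-\mathcal T_{2\theta}(\hat S)}{\kappa d},\qquad G_0=\frac{\mathcal T_\nu(\hat S)-\mathcal T_{2\theta}(\hat S)}{\kappa d}.$$
Since $\Xi$ and $\hat S$ are known, one query to $A$ answers a query to $G$. Assume that the three events above occur.

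If $|S_{ij}|\le\theta$, then $\kappa dG_{ij}=\bar S_{ij}$. By (6), each column has at most $C_1\ell$ other entries. For these, $\bar S_{ij}=0$ and $|\kappa dG_{ij}|\le3\theta$. Hence (7) holds with $\kappa dG$ in place of $\bar S$ and a larger constant. Since $\theta\ell/d=(\ell/d)^{1/q}$, this proves (3).

Finally, $|S_{ij}-\mathcal T_\nu(\hat S_{ij})|\le\min\{|S_{ij}|,2\nu\}$. By (6), each column of $\sqrt d(G-G_0)$ has norm at most
$$C\nu\sqrt{K/d}=C(d/K)^{1/p-1/2}.$$
This proves (4), because $(2/p-1)(1/p-1/2)=1/2-\alpha$. □

## 4. Smoothing level method

We first describe a deterministic method that exploits a partly known auxiliary matrix $H$. Its setting is slightly more general than (2). For known vectors $b$ and $c$, put
$$L(x,y)=c^Tx+y^T(Ax-b),\qquad F(x,y)=(c+A^Ty,\ b-Ax).$$
For $z=(x,y)$ and $z'=(x',y')$,
$$\langle F(z),z-z'\rangle=L(x,y')-L(x',y). \tag{8}$$

**Assumption 2.** We have $N\ge3$, and $X\subseteq2B_1^N$ is known, compact and convex. The matrices $A$ and $H$ can be queried. A matrix $M_0$, a vector $h$, and numbers $\lambda>0$ and $\Lambda\ge0$ are known, and:

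- $\|Au\|_p\le\|Hu\|_2+\lambda\|u\|_1$ for all $u$;
- every column of $H-M_0$ has Euclidean norm at most $\Lambda$;
- $X_0=\{x\in X:Hx=h\}$ is nonempty.

For a positive integer $K$, set
$$r=1+\frac1{\ln N},\qquad\Theta=35\ln N,\qquad\tau=\frac{\Lambda\Theta}K,\qquad \varepsilon_0=1200\sqrt q\,\ln N\Big(\frac\lambda K+\frac{\Lambda}{K^{3/2}}\Big). \tag{9}$$
The method maintains a convex set $Z$, a model $M$ of $H$, and nonnegative vectors $w,\mu$. The vectors define the regularizer
$$R(x,y)=\sum_j\big(\phi(x_j)+rw_j^{r-1}|x_j|\big)+\sum_i\psi_{\mu_i}(y_i).$$
Start with $Z=X\times Y$, $M=M_0$, $w=0$ and $\mu=0$, and write $E=H-M$. Repeat the following iteration while $Z\ne\emptyset$.

**Step 1.** Let $z=(x,y)$ minimize $R$ over $Z$. Query $Hx$, and define
$$g(x')=Hx-h+M(x'-x),$$
$$\mathcal B=\{z'\in Z:R(z')\le R(z)+1/K\},\qquad\mathcal C=\{(x',y')\in\mathcal B:\|g(x')\|_2\le\tau\}.$$

**Step 2.** If $\mathcal C=\emptyset$, go to Step 3. Otherwise pick $z^0\in\mathcal C$, and let $z^1$ minimize $\langle F(z^0),\cdot\rangle$ over $\mathcal C$. Record $z^1$, and intersect $Z$ with
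$$\{z':\langle F(z^1),z^1-z'\rangle\ge\varepsilon_0\}.$$
If some $z^2\in\mathcal C$ remains in $Z$, let $(u,v)$ be whichever of
$$(x^1-x^2,\ y^1-y^0),\qquad(x^1-x^0,\ y^1-y^2)$$
has the larger value of $|v^TAu|$, and go to Step 4.

**Step 3.** If $\mathcal B\cap Z\neq\emptyset$, take the shortest vector in $\{g(x'):(x',y')\in\mathcal B\cap Z\}$ and normalize it to a unit vector $a$. Intersect $Z$ with $\{(x',y'):a^T(Hx'-h)=0\}$.

If no point of $\mathcal B$ is now left in $Z$, end the iteration and call it *clearing*. Otherwise pick a remaining $(x',y')\in\mathcal B$, put $u=x'-x$, and go to Step 4.

**Step 4.** Set $w_j\leftarrow\max\{w_j,|x_j|\}$ for all $j$.

- If $\|Eu\|_2>\tau$, put $s=Eu/\|Eu\|_2$ and $M\leftarrow M+ss^TE$. Call the iteration *learning*.
- Otherwise put $\mu_i^2\leftarrow\mu_i^2+v_i^2/(16q)$ for all $i$. Call the iteration *smoothing*.

These steps are well defined. In Step 3 the convex set $\mathcal B\cap Z$ misses $\mathcal C$, so $a^Tg>\tau$ on it. A remaining point satisfies $0=a^Tg(x')+a^TEu$, and hence $\|Eu\|_2>\tau$. Thus smoothing iterations arise only from Step 2, where $v$ is defined. Each iteration uses at most six queries.

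**Theorem 1.** *Under Assumption 2, the method stops within $72K$ queries to $A$ and $H$. With no further query, one can compute a convex combination $(\bar x,\bar y)$ of the recorded points such that*
$$L(\bar x,y)-L(x,\bar y)\le\varepsilon_0\qquad\text{for all }x\in X_0,\ y\in Y. \tag{10}$$

**Proof.** We bound the number of iterations of each kind. By optimality of $z$ in Step 1, every $z'\in Z$ satisfies
$$\sum_jD_\phi(x_j',x_j)+\sum_iD_{\psi_{\mu_i}}(y_i',y_i)\le R(z')-R(z). \tag{11}$$
The right side is at most $1/K$ on $\mathcal B$.

*Clearing iterations.* Consider a moment between iterations at which $Z\neq\emptyset$ and at most $K$ smoothing iterations have occurred. By (11) and Lemma 1(c), each of them raised $\|\mu\|_q^q$ by at most $1/(2K)$. Hence
$$\|\mu\|_q\le1. \tag{12}$$
Put $W=\|w\|_r$. The inequalities of Hölder and Minkowski show that, on $X\times Y$,
$$0\le R\le2^r+2rW^{r-1}+(1+1/q)^{q/2}\le6+2rW^{r-1}.$$

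A clearing iteration raises $\min_ZR$ by at least $1/K$. Any other iteration raises it by at least $r-1$ times the increase of $W^r$. This follows from (11) and Lemma 1(b), since $Z$ shrinks and $R$ is nondecreasing in $\mu$. If $J$ clearing iterations have occurred, then
$$J/K+(r-1)W^r\le6+2rW^{r-1}.$$
Young's inequality gives $2rW^{r-1}-(r-1)W^r\le2^r\le4$. If $W\ge1$, division by $W^{r-1}$ gives $(r-1)W\le10$. Therefore
$$J\le10K,\qquad W\le10\ln N. \tag{13}$$

*The vectors $u$.* Suppose, for a contradiction, that the number of learning iterations or the number of smoothing iterations reaches $K$. Consider the first moment at which this happens. Then $Z\ne\emptyset$, so (12) and (13) hold. Let $U=[u_1,\dots,u_K]$ contain the vectors $u$ from the $K$ iterations of that kind. We claim that
$$\|U\|_{1,2}\le\Theta. \tag{14}$$

Write $u_k=x_k'-x_k''$, where both points come from the set $\mathcal B$ of that iteration. Let $x_k$ be the corresponding point of Step 1, and define $\eta_j\ge0$ by
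$$\eta_j^2=\sum_k\big[(x_k'-x_k)_j^2+(x_k''-x_k)_j^2\big].$$
The $j$th coordinates of all these points are at most $w_j+\eta_j$ in magnitude. Summing (11) and using Lemma 1(a) gives
$$\sum_{j:\,\eta_j>0}\eta_j^2(w_j+\eta_j)^{r-2}\le4\ln N.$$
By Hölder's inequality and (13),
$$\|\eta\|_r^2\le4\ln N\,\|w+\eta\|_r^{2-r}\le4\ln N\,(10\ln N+\|\eta\|_r).$$
So $\|\eta\|_r\le9\ln N$. Since $N^{1-1/r}\le e$, we get $\|U\|_{1,2}\le\sqrt2\|\eta\|_1\le9\sqrt2\,e\ln N\le\Theta$.

*Learning iterations.* Suppose that the $K$ iterations are learning ones. Let $E_k$ be the value of $E$ just before the $k$th update, so that $E_{k+1}=(I-s_ks_k^T)E_k$. The vectors $s_k$ are orthonormal, and $s_k^TE_k=s_k^TE_1$. The inequalities of Cauchy–Schwarz and Bessel give
$$K\tau<\sum_ks_k^TE_1u_k=\sum_j\sum_k(u_k)_j\,(s_k^TE_1)_j\le\Lambda\|U\|_{1,2}\le\Lambda\Theta.$$
This contradicts (9).

*Smoothing iterations.* Suppose that they are smoothing ones. In Step 2 we have $\langle F(z^0),z^1-z^2\rangle\le0$, so
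$$\varepsilon_0\le\langle F(z^1)-F(z^0),z^1-z^2\rangle=(y^1-y^0)^TA(x^1-x^2)-(y^1-y^2)^TA(x^1-x^0).$$
Thus $|v_k^TAu_k|\ge\varepsilon_0/2$. The definition of $\mathcal C$ gives $\|Mu_k\|_2\le2\tau$ for the model $M$ then in use. Hence $\|Hu_k\|_2\le3\tau$.

Let $\zeta$ be standard Gaussian in $\mathbb R^K$. Jensen's inequality and Assumption 2 give
$$\sqrt{2/\pi}\,\|AU\|_{p,2}\le\mathbb E\|AU\zeta\|_p\le\|HU\|_{2,2}+\lambda\sqrt{2/\pi}\,\|U\|_{1,2}.$$
Therefore $\|AU\|_{p,2}\le4\tau\sqrt K+\lambda\Theta$. By (12), the matrix $V=[v_1,\dots,v_K]$ has $\|V\|_{q,2}=4\sqrt q\,\|\mu\|_q\le4\sqrt q$. It follows that
$$\frac{K\varepsilon_0}2\le\sum_k|v_k^TAu_k|\le\|V\|_{q,2}\|AU\|_{p,2}\le560\sqrt q\,\ln N\,(\lambda+\Lambda K^{-1/2}).$$
This again contradicts (9).

*Output.* The method therefore stops within $10K+1+2(K-1)\le12K$ iterations. Let $X'$ be the intersection of $X$ with all the hyperplanes from Step 3. This set is known and contains $X_0$.

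Since $Z$ is empty, each $z'\in X'\times Y$ satisfies $\langle F(z^1),z^1-z'\rangle<\varepsilon_0$ for some recorded $z^1$. By the minimax theorem, a single convex combination of these known affine functions is at most $\varepsilon_0$ on all of $X'\times Y$. Identity (8) gives (10). □

We can now prove the main result.

**Theorem 2.** *Let $1<p<2$ and $0<\varepsilon\le1/2$, and let Assumption 1 hold. There is a randomized algorithm that always returns an $\varepsilon$-solution of (2). On every instance, its expected number of queries is at most*
$$C\,\varepsilon^{-p^2/(p^2+2p-2)}\ln^{5/2}(n/\varepsilon).$$

**Proof.** Fix $K$ with $\ell=\ln(nK)\le K$, and write $L_0(x,y)=y^T(Ax-b)$. We apply Theorem 1 three times.

*First run: locating the optimal residual.* Assumption 2 holds with $H=M_0=0$, $h=0$, $\lambda=1$ and $\Lambda=0$. With $c=0$, Theorem 1 gives a $\gamma$-solution $(x_0,y_0)$, where
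$$\gamma=1200\sqrt q\,\ln n/K.$$
The set $\mathcal S=\{x\in X:f(x)\le f^*+\gamma\}$ contains $x_0$ and a minimizer $x^*$. For $x\in\mathcal S$, apply Lemma 2(a) to $Ax-b$ and $Ax_0-b$. Since $f^*\le f\le2$ on $X$, this gives
$$\|A(x-x_0)\|_p\le\Delta:=4\sqrt{\gamma/(p-1)}. \tag{15}$$

*Second run: the primal solution.* Construct $G$ and $G_0$ by Lemma 3, and suppose that (3) and (4) hold. Put $\lambda=\Delta+2\lambda_0$ and $\Lambda=\Lambda_0$. Use the variable $(x,\xi)\in X\times B_1^d$, the matrix $[A,\,0]$, the vector $c=0$, and
$$H=\sqrt d\,[G,\,-\lambda I],\qquad M_0=\sqrt d\,[G_0,\,-\lambda I],\qquad h=\sqrt d\,Gx_0.$$
By (3), for all $u$ and $\xi$,
$$\|Au\|_p\le\|Gu-\lambda\xi\|_1+\lambda\|\xi\|_1+\lambda_0\|u\|_1\le\|H(u,\xi)\|_2+\lambda\|(u,\xi)\|_1.$$
For $x\in\mathcal S$, (3) and (15) show that $\xi=G(x-x_0)/\lambda$ lies in $B_1^d$. This $\xi$ satisfies $H(x,\xi)=h$.

Thus Assumption 2 holds with $N=n+d$. Let $\varepsilon_0$ be the resulting value in (9). Theorem 1 gives $(\bar x,\bar y)\in X\times Y$ with $f(\bar x)\le L_0(x,\bar y)+\varepsilon_0$ for every $x\in\mathcal S$. In particular,
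$$f(\bar x)\le f^*+\varepsilon_0,\qquad L_0(x,\bar y)\ge f^*-\varepsilon_0\quad(x\in\mathcal S). \tag{16}$$
Since $\ln N\le2\ell$, $1/q<1/2$ and $\alpha<1/2$, we have
$$\varepsilon_0\le C\ell^{3/2}K^{-1-\alpha}. \tag{17}$$

*Third run: the dual solution.* If $\varepsilon_0\ge\gamma$, then $(x_0,y_0)$ is already an $\varepsilon_0$-solution. Otherwise let $\rho=\varepsilon_0/\gamma<1$ and
$$Q(x)=(1-\rho)L_0(x,\bar y)+\rho f(x).$$

We claim that $Q\ge f^*-\varepsilon_0$ on $X$. On $\mathcal S$ this follows from (16). Suppose instead that $f(x)=f^*+t$ with $t>\gamma$. By convexity, $x^*+(\gamma/t)(x-x^*)\in\mathcal S$. Since $L_0(x^*,\bar y)\le f^*$, (16) gives $L_0(x,\bar y)\ge f^*-\rho t$. Hence $Q(x)\ge f^*$, which proves the claim.

Repeat the first run with $c=\rho^{-1}(1-\rho)A^T\bar y$, and call the output $(x_1,y_1)$. For this $c$, the function $\rho L(x,y)$ differs by a constant from $L_0(x,(1-\rho)\bar y+\rho y)$. So $\hat y=(1-\rho)\bar y+\rho y_1\in Y$ satisfies
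$$L_0(x,\hat y)\ge Q(x_1)-\rho\gamma\ge f^*-2\varepsilon_0\qquad(x\in X).$$
Therefore $(\bar x,\hat y)$ is a $3\varepsilon_0$-solution.

*Query count.* Choose
$$K=\big\lceil C\varepsilon^{-1/(1+\alpha)}\ln^{3/2}(n/\varepsilon)\big\rceil$$
with $C$ large. Then $K\ge\ell$, and (17) gives $3\varepsilon_0\le\varepsilon$.

Abort the second run if it exceeds $72K$ queries. Check the final pair with one query, and start again with fresh randomness after any failure. Each attempt costs $O(K\ell)$ queries and succeeds with probability at least $0.7$. Since $1/(1+\alpha)=p^2/(p^2+2p-2)$, the theorem follows. □

**Corollary 1.** *Let $n\ge3$ and $0<\varepsilon\le1/2$, and let the columns of $A$ have $l_p$-norm at most 1. Let $b$ be arbitrary, and suppose that (1) is feasible with optimal value $t^*$. Then $O(\ln(1/\varepsilon))$ calls to Theorem 2 yield $\hat x$ with*
$$\|\hat x\|_1\le t^*,\qquad\|A\hat x-b\|_p\le\sigma+4\varepsilon(\sigma+t^*).$$

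**Proof.** Let $B=\|b\|_p\le\sigma+t^*$. We may assume $B>0$. For a radius $t$, apply Theorem 2 to $tA/(t+B)$ and $b/(t+B)$. After rescaling, this gives $x_t\in tB_1^n$ whose residual is within $\varepsilon(t+B)$ of the minimum over that ball.

Accept $t$ if $f(x_t)\le\sigma+\varepsilon(t+B)$. A rejected radius is smaller than $t^*$, and $t=B/\varepsilon$ can be accepted with $x_t=0$. Bisection on $[0,B/\varepsilon]$ gives $t_-\le t^*$ and an accepted $t_+$ with $0<t_+-t_-\le\varepsilon B$. Then $\hat x=(t_-/t_+)x_{t_+}$ satisfies $\|\hat x\|_1\le t^*$ and $f(\hat x)\le\sigma+\varepsilon(t^*+3B)$. □

## 5. Lower bounds and comparison

In this section $X=B_1^n$. The first bound uses the chain construction of Kornowski and Shamir (2026), with disjoint supports in place of orthogonal vectors.

**Theorem 3.** *Let $T\ge1$ and $m,n\ge(T+1)(T+2)$. For every deterministic algorithm making $T$ queries, there is an instance satisfying Assumption 1 with $f^*=0$ on which the output $\hat x\in\mathbb R^n$ has*
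$$f(\hat x)\ge\tfrac12(T+1)^{-(2-1/p)}.$$

**Proof.** Put $J=T+1$. Choose $J$ disjoint blocks of $J+1$ coordinates in each of $\mathbb R^n$ and $\mathbb R^m$. We construct $u_j\in\mathbb R^n$ and $v_j\in\mathbb R^m$, supported on the $j$th blocks, with $\|u_j\|_\infty=\|v_j\|_p=1$. With $v_{J+1}=0$, set
$$A=\frac12\sum_{j=1}^J(v_j-v_{j+1})u_j^T,\qquad b=\frac{v_1}{2J}.$$

Fix $v_1$ in advance. On receiving the query $(x_k,y_k)$, choose $u_k\perp x_1,\dots,x_k$ and $v_{k+1}\perp y_1,\dots,y_k$. At the end choose $u_J\perp x_1,\dots,x_T,\hat x$. The blocks are large enough for these choices. Each answer depends only on vectors already chosen, so all answers agree with the final matrix.

The columns of $A$ have $l_p$-norm at most 1. A vector with one suitably placed entry $\pm1/J$ in each block has $u_j^Tx=1/J$ for all $j$. It lies in $B_1^n$ and solves $Ax=b$.

Put $t_0=1/J$ and $t_j=u_j^T\hat x$, so that $t_J=0$. Then $A\hat x-b=\frac12\sum_j(t_j-t_{j-1})v_j$. Hölder's inequality gives
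$$f(\hat x)\ge\tfrac12J^{1/p-1}\sum_j|t_j-t_{j-1}|\ge\tfrac12J^{1/p-2}.\qquad\square$$

So deterministic methods need $\Omega(\varepsilon^{-p/(2p-1)})$ queries in dimension $O(\varepsilon^{-2})$. In that dimension the logarithm in Theorem 2 is $O(\ln(1/\varepsilon))$. Moreover,
$$\frac p{2p-1}-\frac{p^2}{p^2+2p-2}=\frac{p(p-1)(2-p)}{(2p-1)(p^2+2p-2)}>0.$$
This proves the polynomial separation.

The second bound limits any further gain. It follows the Gaussian conditioning method of Braverman, Hazan, Simchowitz, and Woodworth (2020). See Wu and Fang (2026) for the Euclidean game.

**Theorem 4.** *For every sufficiently small $\varepsilon$ there are dimensions $m$ and $n=O(\varepsilon^{-2/3})$ with the following property. Suppose that a randomized algorithm makes $T$ queries and, on every instance satisfying Assumption 1, attains $f(\hat x)\le f^*+\varepsilon$ with probability at least $2/3$. Then $T\ge c_0\varepsilon^{-2/3}$.*

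**Proof.** Let $N$ be the largest integer with $N^{-3/2}/80000>\varepsilon$, and put $n=N-1$. For $k\in\{N-1,N\}$, let $\Gamma\in\mathbb R^{m\times k}$ and $W\in\mathbb R^{k\times N}$ be independent standard Gaussian matrices. Put
$$P=\frac{\Gamma W}{4m^{1/p}\sqrt N}.$$
Let $A$ consist of the first $n$ columns of $P$, and let $b$ be the last column divided by $100N$.

For large $m$, the law of large numbers gives $\frac12\|z\|_2\le m^{-1/p}\|\Gamma z\|_p\le2\|z\|_2$ for all $z$, with probability at least $0.99$. With probability at least $0.99$, all columns of $W$ have norm at most $2\sqrt N$. These two events imply Assumption 1.

If $k=N-1$, the kernel of $W$ is spanned by a uniform unit vector $\omega$. With probability at least $0.99$ we have $|\omega_N|\ge0.01/\sqrt N$, and then $f^*=0$. If $k=N$, the distance from the last column of $W$ to the span of the others is at least $0.01$, with probability at least $0.99$. Together with the bound on $\Gamma$, this gives $f\ge N^{-3/2}/80000>\varepsilon$ everywhere.

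Hence the event $f(\hat x)\le\varepsilon$ has probability above $0.6$ in the first case and at most $0.02$ in the second. It can be decided with $2T+2$ products by $P$ or $P^T$.

We show that few products cannot distinguish the two cases. We may assume $2T+2\le N/2$. Let $\mathcal X$ and $\mathcal Y$ be the spans of the vectors multiplied so far by $P$ and by $P^T$. Maintain orthonormal vectors $z_1,\dots,z_j\in\mathbb R^k$ whose span $\mathcal Z$ contains $W\mathcal X+\Gamma^T\mathcal Y$. The vectors $W^Tz_i$ and $\Gamma z_i$ determine all the answers.

Inductively, given these vectors and the $z_i$, the blocks $W:\mathcal X^\perp\to\mathcal Z^\perp$ and $\Gamma:\mathcal Z^\perp\to\mathcal Y^\perp$ are independent standard Gaussian matrices. For a new unit vector $x\perp\mathcal X$, write the component of $Wx$ in $\mathcal Z^\perp$ as $\chi z_{j+1}$ with $\chi\ge0$. Then:

- $\chi^2$ is chi-squared with $k-j$ degrees of freedom;
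- $W^Tz_{j+1}$ equals $\chi x$ plus an independent standard Gaussian vector in $(\mathcal X+\mathbb Rx)^\perp$;
- $\Gamma z_{j+1}$ is an independent standard Gaussian vector in $\mathcal Y^\perp$.

The remaining blocks are again independent and Gaussian. Products by $P^T$ are treated symmetrically.

Thus the answers depend on $k$ only through at most $2T+2$ independent chi-squared variables, each with $\Omega(N)$ degrees of freedom. Changing each degree of freedom by one has total Kullback–Leibler divergence $O((T+1)/N)$. Pinsker's inequality forces $T+1=\Omega(N)$. □

Table 1 compares the bounds.

**Table 1.** Exponent of $1/\varepsilon$ in the number of queries.

| $p$ | Classical smoothing | Deterministic lower bound | Theorem 2 | Randomized lower bound |
|---|---|---|---|---|
| 6/5 | 1.500 | 0.857 | **0.783** | 0.667 |
| 4/3 | 1.333 | 0.800 | **0.727** | 0.667 |
| 3/2 | 1.200 | 0.750 | **0.692** | 0.667 |
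| 7/4 | 1.077 | 0.700 | **0.671** | 0.667 |

## 6. Conclusions

For every fixed $1<p<2$, the normalized $l_1$–$l_p$ problem can be solved, with a certificate, using polynomially fewer matrix–vector products than any deterministic method needs in the worst case. No deterministic choice of smoothing function or network dynamics can close this gap.

The result concerns products with the sensing matrix. Between products the method solves explicit convex programs, and we claim neither a shorter running time nor a circuit realization. The optimal randomized exponent lies between $2/3$ and $p^2/(p^2+2p-2)$, and determining it remains open.

## Appendix

**Proof of Lemma 1.** (a) The derivative $\phi'$ is absolutely continuous, and $\phi''\ge(r-1)\omega^{r-2}$ almost everywhere on $[-\omega,\omega]$. Integrating twice gives the claim.

(b) The claim is trivial if $w_+=w$. Otherwise $|t|=w_+$, so
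$$D_\phi(t',t)\ge|t'|^r+(r-1)w_+^r-rw_+^{r-1}|t'|.$$
The left side of (b) is therefore at least $|t'|^r-rw^{r-1}|t'|+(r-1)w_+^r$. Young's inequality $rw^{r-1}|t'|\le|t'|^r+(r-1)w^r$ finishes the proof.

(c) Write $\psi=\psi_\mu$, $a=t'-t$ and $\bar t=(t+t')/2$. Convexity of $\psi$, and then of $s\mapsto s^{q/2}$, gives
$$\begin{aligned}D_\psi(t',t)&\ge\psi(t')+\psi(t)-2\psi(\bar t)\\&\ge2\Big[\Big(\mu^2+\frac{\bar t^2}q+\frac{a^2}{4q}\Big)^{q/2}-\Big(\mu^2+\frac{\bar t^2}q\Big)^{q/2}\Big]\\&\ge2\Big[\Big(\mu^2+\frac{a^2}{4q}\Big)^{q/2}-\mu^q\Big].\end{aligned}$$
The same bound holds for $t''$, with $a'=t''-t$. Since
$$\frac{(t'-t'')^2}{16q}\le\frac12\Big(\frac{a^2}{4q}+\frac{a'^2}{4q}\Big),$$
another use of the convexity of $s\mapsto s^{q/2}$ proves (c). □
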